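# The Minimax Rate of Estimating Unique Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unique information of Bertschinger, Rauh, Olbrich, Jost and Ay measures what one feature reveals about a label that a second feature does not. We determine how fast it can be estimated from $n$ samples when the label takes $k$ values and each feature takes $m$ values. For binary labels the minimax error is of exact order $\min\{1,m/(n\ln m)\}+n^{-1/2}$. For $k\ge3$ it is
$$\min\Big\{1,\ \frac{km}{n}+\sqrt{\frac kn}\;m^{\frac12-\frac1{k-1}}\Big\}$$
up to powers of $\ln(km)$, uniformly in all three parameters. From four labels on, the coefficient of $n^{-1/2}$ therefore grows polynomially with the feature alphabet, which does not happen for entropy or mutual information. The proofs express unique information as the largest difference of Bayes risks over the summands of the log loss, and estimate all these risks at once.

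## 1. Introduction

In *partial information decomposition* one considers a label $S$ and two features $X$ and $Y$. The information that the features carry about the label is divided into

- a part that is shared by $X$ and $Y$,
- a part unique to $X$ and a part unique to $Y$,
- a synergistic part, available only from the pair.

A standard definition is that of [BROJA14], see also [GK14]. If $P$ is the law of $(S,X,Y)$, the information unique to $X$ is
$$UI(P)=\min_{Q\in\Delta_P}I_Q(S;X\mid Y),\tag{1.1}$$
where $\Delta_P$ is the set of laws with the same $(S,X)$ and $(S,Y)$ marginals as $P$. The other parts are obtained from $UI$ by adding and subtracting mutual informations.

### 1.1. Estimating unique information

Unique information is used to quantify interactions in multimodal learning [L+23], to audit fairness [DH23], and to analyze neural recordings [K+24]. In these applications $P$ is unknown and (1.1) is estimated from data.

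For entropy the minimax error is known [VV11, JVHW15, WY16]. That theory concerns sums of a fixed function over the alphabet, whereas (1.1) is the value of an optimization problem that couples all symbols. To our knowledge, the minimax error for $UI$ as a function of the sample size has not been determined, even for binary labels. We prove the following.

**Theorem 1.1 (Informal statement).** *Let $S$ take $k$ values and let $X,Y$ take $m$ values. The number of samples needed to estimate $UI$ to a small accuracy $\varepsilon$ is of order*
$$\frac{m}{\varepsilon\ln m}+\frac1{\varepsilon^2}\quad\text{if }k=2,\qquad\qquad \frac{km}{\varepsilon}+\frac{k\,m^{1-2/(k-1)}}{\varepsilon^2}\quad\text{if }k\ge3.$$
*The first expression is correct up to universal constants and the second up to powers of $\ln(km)$.*

### 1.2. Results and structure of the article

The main results are these.

1. The plug-in estimator is optimal up to logarithmic factors for all $k$, $m$ and $n$ (Theorems 3.3 and 5.6).
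2. For binary labels, a bias-corrected estimator is optimal up to a universal constant for all $m$ and $n$ (Theorem 4.5).
3. For fixed $k\ge3$, the error is of exact order $m/(n\ln m)$ when $m/\ln m\le n\le m^{1+\eta}$ and $\eta<2/(k-1)$ (Corollary 4.6). This fails for every $\eta>2/(k-1)$ (Theorem 5.6).

Section 2 develops the convex geometry. Section 3 treats the plug-in estimator, Section 4 binary labels, and Section 5 the multi-class case. Two analytic lemmas are proved in the appendices.

### 1.3. Setup

Let $k,m\ge2$ and $n\ge1$, and write
$$d=k-1,\qquad \Lambda=\ln(km).$$
We observe $n$ independent samples from a law $P$ on $[k]\times[m]\times[m]$. The minimax error is
$$R(k,m,n)=\inf_{\widehat U}\sup_P\ \mathbb E\,|\widehat U-UI(P)|.$$
Estimators may be randomized. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

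For $u\in\mathbb R^k_{\ge0}$ put $|u|=\sum_su_s$ and
$$H(u)=\sum_su_s\ln\frac{|u|}{u_s}.$$
This is the 1-homogeneous extension of Shannon entropy. Inequalities between vectors, and logarithms, exponentials and square roots of vectors, are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $e_s$ for the basis vectors.

Define $u_x=(P(S=s,X=x))_s$ and $v_y=(P(S=s,Y=y))_s$. For a law $Q$ write $Q_{xy}=(Q(s,x,y))_s$. Then (1.1) becomes
$$UI(P)=\sum_yH(v_y)-\max_{Q\in\Delta_P}\sum_{x,y}H(Q_{xy}).\tag{1.2}$$
In particular $0\le UI\le\ln k$.

### 1.4. Motivation

The function $H$ is the Bayes risk of the log loss. We will see that $UI$ is the largest advantage of $X$ over $Y$ among the losses whose Bayes risk $\Phi$ is a *summand* of $H$, meaning that $H-\Phi$ is also concave. A summand curves no more than $H$ in any direction.

This comparison accounts for both terms of the rate. The second-order error of any summand is at most that of $H$, which gives $km/n$. The first-order error is a supremum over gradients of summands. These are Lipschitz vector fields on a $d$-dimensional simplex, so the supremum behaves like a transport distance and changes regime at $d=2$.

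A summand can have an irregular Hessian everywhere, whereas $H$ is singular only at the boundary. To save the factor $\ln m$ we therefore need a bias correction that works at every point and every scale. We obtain one by converting each Poisson count into a Gaussian observation in the plane.

### 1.5. Relation to previous works

- **Estimators of unique information.** The functional $UI$ is asymptotically continuous in total variation [BOJR18]. Continuity in total variation gives an error of order $\sqrt{km/n}$, up to logarithms, for the plug-in estimator. Bias corrections are studied in [K+24], continuous variables in [P+21], and Gaussian variables in [V+23, SGP26].
- **Summands of the log loss.** Van Erven, Reid and Williamson [vERW12] characterize mixable losses by comparing the curvature of their Bayes risk with that of $H$. Cabrera Pacheco and Williamson [CW23] express this comparison through Minkowski summands of the superprediction set of the log loss. We use that description. The nonsmooth form we need is the entropy splitting identity of [CKLMS90], whose short proof we recall.
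- **Duality.** The Lagrange dual of (1.2) appears in [MTV18]. Theorem 2.4 is an entropic analogue of the second-order Kantorovich–Rubinstein duality of Bołbotowski and Bouchitté [BB24].
- **Statistical tools.** The multiscale argument of Section 3 goes back to Dudley [Dud69], and deconvolution kernels to [SC90]. Moment matching comes from [LNS99, CL11, WY16]. Priors whose first absolute moments have a large ratio were studied in [CJKL22], and a related approach gives lower bounds for transport distances in [NR22].

## 2. Unique Information and Convex Geometry

### 2.1. Summands of the entropy

**Definition 2.1.** Let $\mathcal F$ be the set of continuous, positively 1-homogeneous functions $\Phi:\mathbb R^k_{\ge0}\to\mathbb R$ such that $\Phi$ and $H-\Phi$ are concave and $\Phi(e_s)=0$ for all $s$. Put
$$\operatorname{gap}(\Phi)=\sum_y\Phi(v_y)-\sum_x\Phi(u_x).$$

Since $\sum_xu_x=\sum_yv_y$, adding a linear function to $\Phi$ does not change its gap. For a set $A\subset\mathbb R^k_{\ge0}$ define
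$$\Phi_A(u)=\inf_{a\in A}\langle u,-\ln a\rangle,\qquad A^*=\{b\ge0:\langle a,b\rangle\le1\text{ for all }a\in A\},$$
with $0\ln0=0$. When $A$ is convex, $\Phi_A$ is the Bayes risk of the 1-mixable loss $a\mapsto-\ln a$ on $A$.

**Lemma 2.2** ([CKLMS90]). *Let $A$ be the convex hull of finitely many vectors with positive coordinates. Then $\Phi_A+\Phi_{A^*}=H$. Consequently $\Phi_A$ differs from an element of $\mathcal F$ by a linear function.*

*Proof.* Let $|u|=1$. For $a\in A$ and $b\in A^*$ the numbers $a_sb_s$ sum to at most one. Gibbs' inequality gives $\Phi_A(u)+\Phi_{A^*}(u)\ge H(u)$.

If $a$ attains $\Phi_A(u)$, first-order optimality gives $\sum_su_sa'_s/a_s\le1$ for all $a'\in A$. Thus $b=(u_s/a_s)_s$ belongs to $A^*$, and the pair $a,b$ gives equality. Both functions are concave and homogeneous, and $\Phi_A$ is continuous because $\ln a$ is bounded on $A$. ∎

### 2.2. Unique information as a difference of Bayes risks

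Call vectors $\alpha_x,\beta_y\in\mathbb R^k$ *admissible* if $\sum_se^{-\alpha_{x,s}-\beta_{y,s}}\le1$ for all $x,y$.

**Lemma 2.3.** *We have*
$$UI(P)=\sup_{(\alpha,\beta)\ \mathrm{admissible}}\Big[\sum_yH(v_y)-\sum_x\langle\alpha_x,u_x\rangle-\sum_y\langle\beta_y,v_y\rangle\Big].\tag{2.1}$$

*Proof.* Introduce multipliers for the constraints $\sum_yQ_{xy}=u_x$ and $\sum_xQ_{xy}=v_y$ in (1.2). The Lagrangian is continuous and concave on the compact set of all laws $Q$, and affine in the multipliers. Also,
$$\max_{w\ge0,\ |w|=1}\big[H(w)-\langle a,w\rangle\big]=\ln\sum_se^{-a_s}.$$
By the minimax theorem, the maximum in (1.2) equals
$$\inf_{\alpha,\beta}\Big[\sum_x\langle\alpha_x,u_x\rangle+\sum_y\langle\beta_y,v_y\rangle+\max_{x,y}\ln\sum_se^{-\alpha_{x,s}-\beta_{y,s}}\Big].$$
For admissible vectors the last term is nonpositive. Adding one constant to all $\alpha_{x,s}$ leaves the bracket unchanged and can make the last term zero. These two facts give (2.1). ∎

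**Theorem 2.4.** *For every $P$, we have $UI(P)=\sup_{\Phi\in\mathcal F}\operatorname{gap}(\Phi)$.*

*Proof.* Concave homogeneous functions are superadditive. Hence, for $\Phi\in\mathcal F$ and $Q\in\Delta_P$,
$$\sum_x\Phi(u_x)\ge\sum_{x,y}\Phi(Q_{xy}),\qquad \sum_y(H-\Phi)(v_y)\ge\sum_{x,y}(H-\Phi)(Q_{xy}).$$
Adding these and using (1.2) gives $\operatorname{gap}(\Phi)\le UI(P)$.

Conversely, let $(\alpha,\beta)$ be admissible and let $A$ be the convex hull of the vectors $e^{-\alpha_x}$. Every $e^{-\beta_y}$ belongs to $A^*$. By Lemma 2.2,
$$\Phi_A(u_x)\le\langle\alpha_x,u_x\rangle,\qquad (H-\Phi_A)(v_y)\le\langle\beta_y,v_y\rangle.$$
Thus $\operatorname{gap}(\Phi_A)$ is at least the bracket in (2.1). ∎

### 2.3. Curvature comparison

For $w\ge0$ and $r>0$ write $\chi(w,r)=\sum_s(w_s-r_s)^2/r_s$.

**Lemma 2.5.** *Every $\Phi\in\mathcal F$ has a locally Lipschitz, 0-homogeneous gradient $g$ on $\mathbb R^k_{>0}$, and almost everywhere*
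$$0\preceq-\nabla^2\Phi(u)\preceq\operatorname{diag}(1/u_s).\tag{2.2}$$
*Moreover, for every $r>0$:*

(a) $0\le g_s(r)\le\ln(|r|/r_s)$;

(b) $0\le\langle g(r),w\rangle-\Phi(w)\le\chi(w,r)$ *for all $w\ge0$;*

(c) $\sum_sr_s(g_s(u)-g_s(u'))^2\le\sum_s(u_s-u'_s)^2/r_s$ *for all $u,u'\ge r$.*

*Proof.* In the sense of distributions,
$$0\preceq-\nabla^2\Phi\preceq-\nabla^2H=\operatorname{diag}(1/u_s)-|u|^{-1}\mathbf 1\mathbf 1^{\top}.$$
This gives the regularity and (2.2).

By homogeneity, the tangent plane of $\Phi$ at $r$ is $w\mapsto\langle g(r),w\rangle$. Both $\Phi$ and $H-\Phi$ lie below their tangent planes, so
$$0\le\langle g(r),w\rangle-\Phi(w)\le\langle\nabla H(r),w\rangle-H(w)=\sum_sw_s\ln\frac{w_s}{r_s}-|w|\ln\frac{|w|}{|r|}.$$
Taking $w=e_s$ gives (a). Applying $1-1/t\le\ln t\le t-1$ gives (b).

In the coordinates $u_s/\sqrt{r_s}$, the Hessian has operator norm at most one on the convex set $\{u\ge r\}$. The gradient in these coordinates is therefore 1-Lipschitz there, which is (c). ∎

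## 3. The Plug-in Estimator

By Theorem 2.4, it suffices to estimate $\sum_x\Phi(u_x)$ and $\sum_y\Phi(v_y)$ uniformly over $\mathcal F$. Define
$$\gamma=\begin{cases}1,&k=2,\\ \ln m,&k=3,\\ m^{1/2-1/d},&k\ge4.\end{cases}$$

### 3.1. A grid adapted to the log loss

For a probability vector $q$ and an integer $j\ge0$, define $r_j(q)\in\mathbb R^k_{>0}$ by
$$r_j(q)_s=\frac{\big(\lfloor2^j\sqrt{kq_s}\rfloor+1\big)^2}{k4^j}.$$

**Lemma 3.1.** *The following hold, where $r_j=r_j(q)$.*

(a) *The vector $r_j$ is determined by $r_{j+1}$. Also $q\le r_{j+1}\le r_j$, $r_{j,s}\ge4^{-j}/k$ and $|r_j|\le4$.*

(b) *We have $\chi(q,r_j)\le4\cdot4^{-j}$, and $\chi(r_{j-1},r_j)\le9\cdot4^{-j}$ for $j\ge1$.*

(c) *As $q$ varies, $r_j$ takes at most $(C2^j)^d$ values.*

*Proof.* Let $h=2^{-j}/\sqrt k$. The number $\sqrt{r_{j,s}}$ is the least multiple of $h$ strictly greater than $\sqrt{q_s}$. This gives (a). It also gives
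$$\sqrt{r_{j,s}}-\sqrt{q_s}\le h,\qquad \sqrt{r_{j-1,s}}-\sqrt{r_{j,s}}\le h\le\sqrt{r_{j,s}}.$$
Factoring the differences of squares bounds the terms of the two sums in (b) by $4h^2$ and $9h^2$.

For (c), consider the disjoint unit cubes with lower corners $\lfloor2^j\sqrt{kq}\rfloor$. They lie in the shell with radii $(2^j\pm1)\sqrt k$. A ball of radius $\sqrt k$ has volume at most $(2\pi e)^{k/2}$, so the shell has volume at most $2k(2\pi e)^{k/2}2^{(j+1)d}\le(C2^j)^d$. ∎

### 3.2. Uniform linearization

Let $N_x\in\mathbb Z_{\ge0}^k$ count the labels observed together with $X=x$, and let $\lambda_x=nu_x$. We also consider the *Poisson model*, in which the $N_{x,s}$ are independent Poisson variables with means $\lambda_{x,s}$.

**Lemma 3.2.** *In either model there are deterministic vectors $\mu_x>0$ and random variables $B_x$, with $\mathbb EB_x^2\le Ck^2$, such that for all $\Phi\in\mathcal F$,*
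$$\big|\Phi(N_x)-\Phi(\lambda_x)-\langle g(\mu_x),N_x-\lambda_x\rangle\big|\le B_x.\tag{3.1}$$
*Moreover,*
$$\mathbb E\sup_{\Phi\in\mathcal F}\Big|\sum_x\langle g(\mu_x),N_x-\lambda_x\rangle\Big|\le C\ln(2k)\,\gamma\sqrt{kn}.\tag{3.2}$$

*Proof.* Let $q_x=\lambda_x/|\lambda_x|$, chosen arbitrarily if $\lambda_x=0$. Put $t_x=\max\{|\lambda_x|,k\}$, let $j(x)$ be the least $j\ge0$ with $k4^j\ge t_x$, and set
$$\mu_x=t_x\,r_{j(x)}(q_x).$$
Then $\mu_x\ge\lambda_x$ and $\mu_{x,s}\ge1/4$. We also have $\chi(\lambda_x,\mu_x)\le4k$. If $t_x=|\lambda_x|$ this follows from Lemma 3.1(b), and otherwise from $\chi(\lambda_x,\mu_x)\le|\mu_x|\le4k$.

By Lemma 2.5(b), inequality (3.1) holds with
$$B_x=\chi(N_x,\mu_x)+\chi(\lambda_x,\mu_x)\le12k+2\sum_s\frac{(N_{x,s}-\lambda_{x,s})^2}{\mu_{x,s}}.$$
A binomial or Poisson variable with mean $\lambda$ has fourth central moment at most $3\lambda^2+\lambda$. Hence $\mathbb EB_x^2\le Ck^2$.

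For (3.2), use homogeneity to write
$$g(\mu_x)=g(r_0(q_x))+\sum_{j=1}^{j(x)}\big[g(r_j(q_x))-g(r_{j-1}(q_x))\big].$$
At level $j$, group the symbols with $j(x)\ge j$ according to the value $r=r_j(q_x)$. There are at most $m_j=\min\{m,(C2^j)^d\}$ groups. For the group with value $r$, let $Z_r$ be the sum of its vectors $N_x-\lambda_x$, and let $n_r$ be the sum of its numbers $|\lambda_x|$. Then $\sum_rn_r\le n$. Since $\mathbb EZ_{r,s}^2$ is at most the sum of $\lambda_{x,s}$ over the group, we have $\mathbb EZ_{r,s}^2\le n_rr_s$.

For $j\ge1$, the gradient increment is constant on each group. By Lemmas 2.5(c) and 3.1(b), the contribution of the group is at most
$$3\cdot2^{-j}\Big(\sum_sZ_{r,s}^2/r_s\Big)^{1/2}$$
in absolute value, for every $\Phi$. Taking expectations and summing over groups gives at most $3\cdot2^{-j}\sqrt{knm_j}$. At level zero, Lemma 2.5(a) gives at most
$$\ln(4k)\sum_{r,s}\mathbb E|Z_{r,s}|\le\ln(4k)\sqrt{knm_0}.$$

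It remains to check that $\sum_{j\ge0}2^{-j}\sqrt{m_j}\le C\gamma$. For $d=1$ the series is bounded by a geometric one. For $d=2$ it has $O(\ln m)$ bounded terms followed by a geometric tail. For $d\ge3$, split it at $C2^j=m^{1/d}$. The terms increase by a factor at least $\sqrt2$ before this point and halve after it, so the sum is at most $Cm^{1/2-1/d}$. ∎

**Theorem 3.3.** *The empirical law $\widehat P$ satisfies*
$$\mathbb E\,|UI(\widehat P)-UI(P)|\le C\Big(\frac{km}n+\ln(2k)\,\gamma\sqrt{\frac kn}\Big).$$

*Proof.* Apply Theorem 2.4 to $P$ and $\widehat P$. The error is at most
$$\frac1n\sup_{\Phi\in\mathcal F}\Big|\sum_x\big(\Phi(N_x)-\Phi(\lambda_x)\big)\Big|$$
plus the corresponding expression for $Y$. Now use Lemma 3.2. ∎

## 4. Sharp Rates for Binary Classification

### 4.1. Correcting the bias of all summands at once

The correction works for any fixed $k$. In this subsection constants may depend on $k$. For a continuous 1-homogeneous function $\Phi$, let $\|\Phi\|_\infty$ be its maximum absolute value on the probability simplex. The next lemma is proved in Appendix A.

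**Lemma 4.1.** *There is $C_1=C_1(k)$ with the following property. For every $\sigma\ge1$ there is a linear map $T$, from continuous 1-homogeneous functions to functions on $\mathbb Z^k_{\ge0}$, such that:*

(a) $|T\Phi(N)|\le e^{C_1\sigma^2}(1+|N|)\|\Phi\|_\infty$;

(b) $|\mathbb E\,T\Phi(N)-\Phi(\lambda)|\le C_1\sigma^{-2}$ *if $\Phi\in\mathcal F$ and $N$ has independent Poisson coordinates with any mean vector $\lambda\ge0$;*

(c) $|T\Phi(N)-\Phi(N)|\le e^{C_1\sigma^2}\ln(2+|N|)$ *if $\Phi\in\mathcal F$.*

**Lemma 4.2.** *For $0<\zeta\le1/2$, the class $\mathcal F$ contains a $\zeta$-net for $\|\cdot\|_\infty$ of cardinality at most $\exp(C\zeta^{-d/2}\ln(1/\zeta))$.*

*Proof.* Take the least $j$ with $5\cdot4^{-j}\le\zeta$. At every value $r$ of $r_j$, record the coordinates of $g(r)$ to precision $4^{-j}$. There are at most $C\zeta^{-d/2}$ such coordinates, each in $[0,\ln(k4^{j+1})]$. By Lemmas 2.5(b) and 3.1(b), two functions with the same record differ by at most $5\cdot4^{-j}$. Keep one function for each record. ∎

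**Lemma 4.3.** *Fix $k$ and $0<\eta<2/d$. For $n\le m^{1+\eta}$,*
$$R(k,m,n)\le C_{k,\eta}\Big(\frac m{n\ln m}+\frac\gamma{\sqrt n}\Big).$$

*Proof.* By Theorem 3.3 we may assume that $m$ is large. Choose $a>0$ with
$$a+\frac12+\frac{d(\eta+2a)}4<1,\tag{4.1}$$
and define $\sigma$ by $e^{C_1\sigma^2}=m^a$. Work first in the Poisson model. With $N'_y$ denoting the counts for $Y$, set
$$\widehat U=\frac1n\sup_{\Phi\in\mathcal F}\Big[\sum_yT\Phi(N'_y)-\sum_xT\Phi(N_x)\Big].$$
By Theorem 2.4 it suffices to bound $\mathbb E\sup_{\mathcal F}|D(\Phi)|$, where
$$D(\Phi)=\sum_x\big(T\Phi(N_x)-\Phi(\lambda_x)\big).$$
The counts for $Y$ are handled in the same way.

Let $\mathcal N$ be the net of Lemma 4.2 with $\zeta=m^{-\eta-2a}$. By linearity and Lemma 4.1(a), replacing $\mathcal F$ by $\mathcal N$ changes the expected supremum by at most
$$\zeta\big(m^a(m+n)+n\big)\le3m^{1-a}.$$

For $\Phi\in\mathcal N$ put
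$$\xi_x(\Phi)=T\Phi(N_x)-\Phi(\lambda_x)-\langle g(\mu_x),N_x-\lambda_x\rangle.$$
These variables are independent across $x$, and Lemma 4.1(b) gives $|\mathbb E\xi_x(\Phi)|\le C/\ln m$. By Lemma 4.1(c) and (3.1),
$$|\xi_x(\Phi)|\le E_x:=B_x+m^a\ln(2+|N_x|),\qquad \mathbb EE_x^2\le Cm^{2a}\ln^2m.$$
Symmetrization and the maximal inequality for finitely many Rademacher sums now give
$$\mathbb E\max_{\Phi\in\mathcal N}\Big|\sum_x(\xi_x-\mathbb E\xi_x)\Big|\le C\Big(\ln(2|\mathcal N|)\sum_x\mathbb EE_x^2\Big)^{1/2}\le Cm^{a+\frac12+\frac{d(\eta+2a)}4}\ln^{3/2}m.$$
By (4.1) this is at most $Cm/\ln m$. Adding (3.2), we obtain
$$\mathbb E\sup_{\mathcal F}|D(\Phi)|\le C\Big(\frac m{\ln m}+\gamma\sqrt n\Big).$$

With exactly $n$ samples, draw an independent Poisson variable $n'$ with mean $n/2$. If $n'\le n$, apply the estimator with parameter $n/2$ to the first $n'$ samples. Otherwise output zero. This adds at most $e^{-cn}\ln k$ to the error. ∎

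### 4.2. The matching lower bound

We use the following lower bound for tolerant testing ([VV11]; see [CJKL22, Theorem 1.1]). For fixed $0<\varepsilon_1<\varepsilon_2\le1$ there is $c_0>0$ such that, for all large $M$, there is a known distribution $q$ on $[M]$ with this property. No test using fewer than $c_0M/\ln M$ samples from an unknown $p$ distinguishes $\|p-q\|_1\le\varepsilon_1$ from $\|p-q\|_1\ge\varepsilon_2$ with probability at least $4/5$.

**Lemma 4.4.** *For all $k,m,n$,*
$$R(k,m,n)\ge c\Big(\frac1{\sqrt n}+\min\Big\{1,\frac m{n\ln m}\Big\}\Big).$$

*Proof.* Use only two labels and take $Y$ constant, so that $UI=I(S;X)$. If $X=S$, then $UI$ is the entropy of $S$. The two-point method, with $P(S=1)$ equal to $1/4$ or $1/4+c/\sqrt n$, gives $R\ge c/\sqrt n$. This proves the lemma for bounded $m$.

For large $m$, take $M=m-1$, $\varepsilon_1=1/8$, $\varepsilon_2=1$, and
$$t=\min\Big\{1,\frac{c_0M}{20n\ln M}\Big\}.$$
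Let $S$ be uniform on $\{1,2\}$. With probability $1-t$ set $X=m$. Otherwise draw $X$ from $p$ if $S=1$ and from $q$ if $S=2$. Then $UI=t\,\mathrm{JS}(p,q)$, where the Jensen–Shannon divergence satisfies
$$\tfrac18\|p-q\|_1^2\le\mathrm{JS}(p,q)\le\tfrac12\|p-q\|_1.$$
The two hypotheses give $UI\le t/16$ and $UI\ge t/8$.

By Markov's inequality, simulating $n$ observations takes fewer than $c_0M/\ln M$ draws from $p$ with probability at least $39/40$. An estimator with expected error at most $t/320$ would thus give a test that succeeds with probability at least $1-\frac1{10}-\frac1{40}>\frac45$. Hence $R\ge t/320$. ∎

**Theorem 4.5.** *For all $m\ge2$ and $n\ge1$, with universal constants,*
$$R(2,m,n)\asymp\min\Big\{1,\frac m{n\ln m}\Big\}+\frac1{\sqrt n}.$$

*Proof.* The lower bound is Lemma 4.4. For $n\le m^2$, use Lemma 4.3 with $\eta=1$, together with $R\le\ln2$. For $n>m^2$, use Theorem 3.3 and $m/n\le n^{-1/2}$. ∎

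**Corollary 4.6.** *Fix $k\ge3$ and $0<\eta<2/d$. For $m/\ln m\le n\le m^{1+\eta}$ we have $R(k,m,n)\asymp m/(n\ln m)$, with constants depending on $k$ and $\eta$.*

*Proof.* In this range $\gamma\sqrt n\le Cm^{1-1/d+\eta/2}\ln m\le C_{k,\eta}\,m/\ln m$. Apply Lemmas 4.3 and 4.4. ∎

## 5. Rates for Multi-Class Classification

We now show that the factor $m^{1/2-1/d}$ cannot be avoided. We construct a family of laws on which $UI$ behaves like an $\ell_1$ norm, multiplied by the spacing of $m$ points in the simplex.

### 5.1. A family of nearly equivalent features

Let $M=\lfloor m/2\rfloor$ and $\|w\|_*=\sqrt k\,\|w\|$.

**Lemma 5.1.** *There is a universal $c\le1/8$ such that, with $\delta=cM^{-1/d}$, there are probability vectors $q_1,\dots,q_M$ satisfying $|kq_{i,s}-1|\le1/8$ and $\|q_i-q_j\|_*\ge3\delta$ for $i\ne j$.*

*Proof.* In the coordinates $kq_s-1$, the allowed set is the section of $[-1/8,1/8]^k$ by the hyperplane $\mathbf 1^\perp$. By Brunn's theorem it is the largest of the parallel sections. The cube has width $\sqrt k/4$ in the normal direction, so the section has $d$-volume at least $4^{-d}/\sqrt k\ge8^{-d}$.

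In the same coordinates, a ball of $\|\cdot\|_*$-radius $3\delta$ has Euclidean radius $3\delta\sqrt k$ and $d$-volume at most $(C\delta)^d$. A maximal $3\delta$-separated set therefore has at least $(8C\delta)^{-d}$ points. This is at least $M$ if $c$ is small. ∎

For $1\le l\le\lfloor k/2\rfloor$ let $f_l=(e_{2l-1}-e_{2l})/k$. Given numbers $\theta_{il}\in[-\delta,\delta]$, put
$$p_{i,\pm}=q_i\pm\delta\sum_lf_l,\qquad w_i=\sum_l\theta_{il}f_l.$$
Since $2/3\le\|\sum_lf_l\|_*^2\le1$, the $2M$ points $p_{i,\pm}$ are $\delta$-separated in $\|\cdot\|_*$. All coordinates of $p_{i,\pm}$ and of $p_{i,\pm}\pm w_i$ lie in $[1/(2k),2/k]$.

Let both features take values in $[M]\times\{+,-\}$, and set
$$u_{i,\pm}=\frac{p_{i,\pm}\pm w_i}{2M},\qquad v_{i,\pm}=\frac{p_{i,\pm}}{2M}.$$
These have the same label marginal. Let $P_\theta$ be the law with these pair marginals under which $X$ and $Y$ are conditionally independent given $S$. Write
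$$A(\theta)=\frac1{kM}\sum_{i,l}|\theta_{il}|,\qquad \kappa=\min\{\sqrt k,\Lambda\}.$$

**Lemma 5.2.** *We have $UI(P_\theta)\le C\kappa\delta A(\theta)$.*

*Proof.* For $\Phi\in\mathcal F$, concavity gives
$$\operatorname{gap}(\Phi)\le\frac1{2M}\sum_i\big\langle g(p_{i,-}-w_i)-g(p_{i,+}+w_i),\,w_i\big\rangle.$$
The two arguments of $g$ are within $4\delta$ in $\|\cdot\|_*$. By Lemma 2.5(c) with $r_s=1/(2k)$, every coordinate of the gradient difference has absolute value at most $8\delta\sqrt k$. By Lemma 2.5(a), it is also at most $\ln(2k)\le\Lambda$.

If $k\le\Lambda^2$, use the first bound. If $k>\Lambda^2$, then $\delta\ge c$, and we use the second. In both cases the bound is at most $C\kappa\delta$. Since $\sum_i\|w_i\|_1=2MA(\theta)$, Theorem 2.4 completes the proof. ∎

**Lemma 5.3.** *There are numbers $b_{il}\in[-2,2]$, independent of $\theta$, such that*
$$UI(P_\theta)\ge\frac\delta{18}A(\theta)+\frac\delta{kM}\sum_{i,l}b_{il}\theta_{il}.\tag{5.1}$$

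*Proof.* For $x=(i,\pm)$, let $z_x$ be the vector $\pm\operatorname{sign}(w_i)$, shifted by a constant so that $\langle p_x,z_x\rangle=0$. Its coordinates lie in $[-2,2]$. With $\epsilon=\delta/36$, put
$$\alpha_x=-\tfrac12\ln p_x-\epsilon z_x,\qquad \beta_x=-\tfrac12\ln p_x+\epsilon z_x.$$

We check admissibility. For $x=y$ the required sum equals one. For $x\ne y$, let $D=\|\sqrt{p_x}-\sqrt{p_y}\|$. The separation and the coordinate bounds give $D\ge\delta/\sqrt8\ge12\epsilon$. By Cauchy–Schwarz,
$$\Big|\sum_s\sqrt{p_{x,s}p_{y,s}}\,z_{x,s}\Big|=\Big|\sum_s\sqrt{p_{x,s}}\big(\sqrt{p_{y,s}}-\sqrt{p_{x,s}}\big)z_{x,s}\Big|\le2D,$$
and the same bound holds with $z_y$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
$$\sum_s\sqrt{p_{x,s}p_{y,s}}\,e^{\epsilon(z_{x,s}-z_{y,s})}\le1-\frac{D^2}2+4\epsilon D+16\epsilon^2\le1.$$

Since $\alpha_x+\beta_x=-\ln p_x$, the bracket in (2.1) equals
$$-\sum_x\langle\alpha_x,u_x-v_x\rangle=2\epsilon A(\theta)+\frac1{4M}\sum_i\langle\ln p_{i,+}-\ln p_{i,-},w_i\rangle.$$
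Every coordinate of $\ln p_{i,+}-\ln p_{i,-}$ has absolute value at most $4\delta$. This gives (5.1). ∎

### 5.2. Two indistinguishable priors

The bounds in Lemmas 5.2 and 5.3 differ by a factor of order $\kappa$. We therefore need priors whose first absolute moments have a large ratio. They are constructed in Appendix B.

**Lemma 5.4.** *For odd $L\ge3$ and $0<a\le1$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments of order less than $L$ agree, and such that*
$$\int|t|\,d\nu_1\ge\frac{a^2}{45L},\qquad \int|t|\,d\nu_0\le a\int|t|\,d\nu_1.$$

**Lemma 5.5.** *If $km$ exceeds a universal constant, then*
$$R(k,m,n)\ge\frac{c}{\kappa^2\Lambda}\,m^{-1/d}\min\Big\{m^{-1/d},\sqrt{\frac{km\Lambda}n}\Big\}.$$

*Proof.* Let $L$ be the least odd integer with $2^L\ge10kM$, so that $L\asymp\Lambda$. Put
$$h=\min\Big\{\delta,\sqrt{\frac{kML}{64en}}\Big\}.$$
Apply Lemma 5.4 with $a=c_1/\kappa$, where $c_1$ is a small universal constant. Under prior $0$ or $1$, let the variables $\theta_{il}/h$ be independent with law $\nu_0$ or $\nu_1$, respectively.

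*Separation.* Let $t$ be the mean of $A(\theta)$ under prior 1. Then
$$t\ge\frac{ch}{\kappa^2L}\ge\frac{ch}{\Lambda^3}.$$
Under prior 1, the right side of (5.1) has mean $\delta t/18$ and standard deviation at most $3\delta h/\sqrt{kM}$. For large $km$, Chebyshev's inequality gives $UI\ge\delta t/20$ with probability at least $9/10$.

Under prior 0, Lemma 5.2 gives $\mathbb E\,UI\le Cc_1\delta t$. For small $c_1$, Markov's inequality gives $UI\le\delta t/40$ with probability at least $9/10$.

*Indistinguishability.* The law of $Y$ given $(S,X)$ does not depend on $\theta$, so we may discard $Y$. Say that an observation falls in block $(i,l)$ if $X\in\{(i,+),(i,-)\}$ and $S\in\{2l-1,2l\}$. The probability of each block is independent of $\theta$ and at most $4/(kM)$. Outcomes outside all blocks have probabilities independent of $\theta$.

Within block $(i,l)$, the density with respect to the law at $\theta=0$ is $1+\theta_{il}\varphi$, where $|\varphi|\le2$ and $\varphi$ has mean zero under that law. Condition on the block of every observation. Under either prior, different blocks are then independent.

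Suppose a block contains $N$ observations, and expand the product of their densities. Products of $\varphi$ over distinct sets of observations are orthogonal, and the terms of degree less than $L$ cancel between the two priors. By Cauchy–Schwarz, the total variation distance for this block is at most
$$\Big(\sum_{j\ge L}\binom Nj(4h^2)^j\Big)^{1/2}.$$
For $j\ge L$,
$$\mathbb E\binom Nj(4h^2)^j\le\frac1{j!}\Big(\frac{16nh^2}{kM}\Big)^j\le4^{-j}.$$
There are at most $kM/2$ blocks. By Jensen's inequality, the two laws of the sample are within $kM2^{-L}\le1/10$ in total variation.

*Conclusion.* Threshold any estimator at $3\delta t/80$. The two error probabilities of this test sum to at least $9/10$. Under one of the priors, the estimator therefore errs by at least $\delta t/80$ with probability at least $7/20$. Thus $R\ge c\delta t\ge c\delta h/(\kappa^2L)$, which is the claim. ∎

### 5.3. The minimax rate

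**Theorem 5.6.** *For $k\ge3$, $m\ge2$ and $n\ge1$, let*
$$\rho=\frac{km}n+\sqrt{\frac kn}\;m^{\frac12-\frac1{k-1}}.$$
*Then, with universal constants,*
$$c\,\Lambda^{-3}\min\{1,\rho\}\le R(k,m,n)\le C\Lambda\min\{1,\rho\},\tag{5.2}$$
*and the plug-in estimator attains the upper bound. For fixed $k$ and $n\ge m/\ln m$, the gap is a single logarithm:*
$$\frac{c_k}{\ln m}\Big(\frac mn+\frac\gamma{\sqrt n}\Big)\le R(k,m,n)\le C_k\Big(\frac mn+\frac\gamma{\sqrt n}\Big).\tag{5.3}$$

*Proof.* The upper bounds follow from Theorem 3.3 and $0\le UI\le\ln k$. For bounded $km$, the lower bounds follow from $R\ge c/\sqrt n$.

Otherwise write $z=\sqrt{km/n}$ and $\delta_0=m^{-1/d}$, so that $\rho=z^2+\delta_0z$. There are three cases for (5.2).

- If $z\le\delta_0$, then $\rho\le2\delta_0z$, and Lemma 5.5 applies.
- If $z>\delta_0$ and $k\le\Lambda^2$, then $\rho\le2z^2$, and Lemma 4.4 gives $R\ge c\min\{1,z^2\}/(k\Lambda)$.
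- If $z>\delta_0$ and $k>\Lambda^2$, then $\delta_0\ge c$, and Lemma 5.5 gives $R\ge c\Lambda^{-3}$.

For (5.3), use Lemma 4.4 if $k=3$ or $z>\delta_0$. In the remaining case use Lemma 5.5 with $\kappa^2\le k$. ∎

**Remark 5.7.** Since $H\in\mathcal F$, the proofs of our upper bounds also apply to $I(S;X)$. The same upper bounds therefore hold for the shared information $I(S;X)-UI$.

## 6. Conclusions

- For binary labels, unique information can be estimated to small accuracy $\varepsilon$ from $\Theta(m/(\varepsilon\ln m)+\varepsilon^{-2})$ samples, and no fewer.
- For $k\ge4$, the coefficient of $\varepsilon^{-2}$ is $km^{1-2/(k-1)}$ up to logarithms. Once $k\ge\ln m$, estimating this one number costs as much, up to logarithms, as learning the pair marginals in total variation.
- Both terms of the rate come from the summands of the log loss. Their curvature controls the bias, and the dimension of the simplex controls the fluctuations of their gradients.
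- For fixed $k\ge3$ outside the range of Corollary 4.6, and for growing $k$, we have not determined the exact logarithmic factors. We have also not bounded the running time of the corrected estimator. The plug-in estimator is the value of a finite convex program.

## References

[BB24] K. Bołbotowski and G. Bouchitté. Kantorovich–Rubinstein duality theory for the Hessian. arXiv:2412.00516, 2024.

[BOJR18] P. K. Banerjee, E. Olbrich, J. Jost, and J. Rauh. Unique informations and deficiencies. *Allerton Conference*, 2018. arXiv:1807.05103.

[BROJA14] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, and N. Ay. Quantifying unique information. *Entropy*, 16(4):2161–2183, 2014.

[CJKL22] C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022. arXiv:2106.13414.

[CKLMS90] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10(1):27–40, 1990.

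[CL11] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39(2):1012–1041, 2011.

[CW23] A. J. Cabrera Pacheco and R. C. Williamson. The geometry of mixability. arXiv:2302.11905, 2023.

[DH23] S. Dutta and F. Hamman. A review of partial information decomposition in algorithmic fairness and explainability. *Entropy*, 25(5):795, 2023.

[Dud69] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40(1):40–50, 1969.

[GK14] V. Griffith and C. Koch. Quantifying synergistic mutual information. In *Guided Self-Organization: Inception*. Springer, 2014.

[JVHW15] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 61(5):2835–2885, 2015.

[K+24] L. Koçillari et al. Sampling bias corrections for accurate neural measures of redundant, unique, and synergistic information. bioRxiv, 2024.

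[L+23] P. P. Liang et al. Quantifying & modeling multimodal interactions: an information decomposition framework. *NeurIPS*, 2023.

[LNS99] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

[MTV18] A. Makkeh, D. O. Theis, and R. Vicente. BROJA-2PID: a robust estimator for bivariate partial information decomposition. *Entropy*, 20(4):271, 2018.

[NR22] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28(4), 2022.

[P+21] A. Pakman et al. Estimating the unique information of continuous variables. *NeurIPS*, 2021.

[SC90] L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 21(2):169–184, 1990.

[SGP26] O. Sheelo, T. Golan, and A. Pakman. Gaussian BROJA partial information decomposition in closed form. arXiv:2610.13464, 2026.

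[V+23] P. Venkatesh et al. Gaussian partial information decomposition: bias correction and application to high-dimensional data. *NeurIPS*, 2023.

[vERW12] T. van Erven, M. D. Reid, and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *J. Mach. Learn. Res.*, 13:1639–1663, 2012.

[VV11] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62(6):3702–3720, 2016.

## Appendix A. Gaussian Deconvolution of Poisson Counts

We prove Lemma 4.1. Constants may depend on $k$.

### A.1. Construction and part (a)

For $z=(z_1,\dots,z_k)\in(\mathbb R^2)^k$ put
$$\pi(z)=(\|z_1\|^2,\dots,\|z_k\|^2),\qquad G=\Phi\circ\pi.$$
Given $N$, let $\Gamma$ have independent Gamma coordinates with shapes $N_s+1$ and scale one. Let $W$ be a centered Gaussian vector in $\mathbb R^{2k}$ with covariance $I/2$. If $N$ has independent Poisson coordinates with mean $\pi(z)$, then
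$$\Gamma\overset{\mathrm{law}}=\pi(z+W).\tag{A.1}$$
This is the Poisson mixture representation of the noncentral chi-square law with two degrees of freedom.

Fix a smooth radial function $\widehat K$ that equals one on the unit ball and vanishes outside the ball of radius two. Define Schwartz functions $K_\tau$, $J$ and $U$ by their Fourier transforms:
$$\widehat K_\tau(\xi)=\widehat K(\xi/\tau),\qquad \widehat J(\xi)=\widehat K(\xi/\sigma)e^{\|\xi\|^2/4},\qquad \widehat U(\xi)=-\frac{\widehat J(\xi)-\widehat K(\xi)}{\|\xi\|^2}.$$
The last expression is smooth at zero, because its numerator equals $e^{\|\xi\|^2/4}-1$ on the unit ball. We have $\Delta U=J-K_1$, where $\Delta$ is the Laplacian.

The functions $\widehat J$ and $\widehat U$ are supported in the ball of radius $2\sigma$, and their derivatives of order at most $2k+4$ are bounded by $e^{C\sigma^2}$. Hence
$$|J(z)|+|U(z)|\le e^{C\sigma^2}(1+\|z\|)^{-2k-4}.\tag{A.2}$$

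The function $J*G$ is invariant under rotation of each $z_s$, so it has the form $\widetilde\Phi\circ\pi$. Define
$$T\Phi(N)=\mathbb E\big[\widetilde\Phi(\Gamma)\mid N\big].$$
This is linear in $\Phi$. Part (a) follows from (A.2), the bound $|G(z)|\le\|\Phi\|_\infty\|z\|^2$, and $\mathbb E[\,|\Gamma|\mid N]=|N|+k$.

### A.2. The bias

The characteristic function of $W$ is $e^{-\|\xi\|^2/4}$. If $\lambda=\pi(z)$, then (A.1) gives
$$\mathbb E\,T\Phi(N)=\mathbb E(J*G)(z+W)=(K_\sigma*G)(z).$$
Part (b) thus follows once we show, for $\Phi\in\mathcal F$ and $\tau\ge1$, that
$$\sup_z|(K_\tau*G)(z)-G(z)|\le C\tau^{-2}.\tag{A.3}$$

Put $\varphi_s=g_s\circ\pi$. By (2.2), $|\partial_s\partial_t\Phi(u)|\le(u_su_t)^{-1/2}$. Where no $z_s$ vanishes, the chain rule and Lemma 2.5 give, almost everywhere,
$$\Delta G=b+4\sum_s\varphi_s,\qquad |b|\le4k,\qquad 0\le\varphi_s\le2\ln\frac{\|z\|}{\|z_s\|},\qquad \|\nabla\varphi_s\|\le\frac C{\|z_s\|}.\tag{A.4}$$
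Here $b=4\sum_s\|z_s\|^2(\partial_s^2\Phi)\circ\pi$. The same bounds show that $\nabla G$, $\nabla^2G$ and $\nabla\varphi_s$ are locally integrable on $\mathbb R^{2k}$. The excluded set has codimension two, so almost every line parallel to a coordinate axis avoids it. These derivatives are therefore also the distributional derivatives.

The Fourier transform of $K_2-K_1$ is smooth, compactly supported, and zero near the origin. Hence $K_2-K_1=\Delta\operatorname{div}V$ for a Schwartz vector field $V$. Integration by parts gives
$$\tau^2\big((K_{2\tau}-K_\tau)*G\big)(z)=\int\operatorname{div}V(w)\,b(z-w/\tau)\,dw+\frac4\tau\sum_s\int\big\langle V(w),\nabla\varphi_s(z-w/\tau)\big\rangle\,dw.$$
The first integral is bounded. By (A.4), each remaining term has absolute value at most
$$C\int\frac{\|V(w)\|}{\|\tau z_s-w_s\|}\,dw.$$
This is bounded uniformly in $z$ and $\tau$, because $1/\|w_s\|$ is locally integrable in the plane. Summing over the scales $\tau,2\tau,4\tau,\dots$, and using $K_\tau*G\to G$ pointwise, proves (A.3).

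### A.3. The size of the correction

We have $J*G-G=U*\Delta G+(K_1*G-G)$. By (A.2), (A.3) and (A.4),
$$|(J*G)(z)-G(z)|\le e^{C\sigma^2}\ln(2+\|z\|^2).$$
Jensen's inequality then gives
$$\big|T\Phi(N)-\mathbb E[\Phi(\Gamma)\mid N]\big|\le e^{C\sigma^2}\ln(2+k+|N|).$$

Finally, let $r=N+\mathbf 1=\mathbb E[\Gamma\mid N]$. Then $\mathbb E[\chi(\Gamma,r)\mid N]=k$ and $\chi(N,r)\le k$. Lemma 2.5(a) and (b) yield
$$\big|\mathbb E[\Phi(\Gamma)\mid N]-\Phi(N)\big|\le2k+\langle g(r),\mathbf 1\rangle\le2k+k\ln(|N|+k).$$
This proves part (c). ∎

## Appendix B. Priors with Matching Moments

We prove Lemma 5.4. For odd $L$, the function $\Pi(t)=\sin(L\arcsin t)$ is an odd polynomial of degree $L$. Its zeros are $x_j=\sin(j\pi/L)$ for $|j|\le(L-1)/2$. They satisfy $|x_j|\ge2|j|/L$ and $|\Pi'(x_j)|\ge L$. For $0<t\le1/L$ we have $Lt/2\le\Pi(t)\le Lt$, so
$$\omega(t):=\frac L{t\,\Pi(t)}\in[t^{-2},2t^{-2}].$$
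For a polynomial $p$ of degree less than $L$, Lagrange interpolation at the points $x_j$ gives
$$\omega(t)\,\frac{p(t)+p(-t)}2=\sum_j\frac{L\,p(x_j)}{\Pi'(x_j)(t^2-x_j^2)}.$$

Put $b=a/3$, $t_1=b^2/L$ and $t_2=b/L$. Write $[t]$ for the unit mass at $t$. Subtracting the identities at $t_1$ and $t_2$ shows that the symmetric signed measure
$$\mu=\omega(t_1)\frac{[t_1]+[-t_1]}2-\omega(t_2)\frac{[t_2]+[-t_2]}2-\sum_jc_j[x_j],$$
where
$$c_j=\frac L{\Pi'(x_j)}\Big(\frac1{t_1^2-x_j^2}-\frac1{t_2^2-x_j^2}\Big),$$
annihilates all polynomials of degree less than $L$. For $j\ne0$ we have $|c_j|\le2t_2^2/x_j^4$. Therefore
$$\sum_{j\ne0}|c_j||x_j|\le b^2L,\qquad \sum_{j\ne0}|c_j|\le b^2L^2\le t_1^{-2}.$$

The positive and negative parts $\mu_+$ and $\mu_-$ have the same mass $Z$. One of them has no atom at zero, so
$$Z\le\omega(t_1)+\omega(t_2)+\sum_{j\ne0}|c_j|\le5t_1^{-2}.$$
Moreover,
$$\int|t|\,d\mu_+\ge\frac1{t_1}=\frac L{b^2},\qquad \int|t|\,d\mu_-\le\frac{2L}b+b^2L\le\frac{3L}b.$$
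Take $\nu_1=\mu_+/Z$ and $\nu_0=\mu_-/Z$. The first absolute moment of $\nu_1$ is at least $t_1/5=a^2/(45L)$, and that of $\nu_0$ is at most $3b=a$ times as large. ∎
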